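# MODEL SELECTION AND INFERENCE: HOW MANY SAMPLE SIZES CAN ONE PARAMETER SPOIL?

Claude

*Autonomous unpublished manuscript*

Inference that ignores model selection typically fails at every sample size for some parameter value. We ask how often it can fail at one and the same value. The setting is a Gaussian regression with known variance, a fixed number $k$ of optional regressors, and a design that satisfies a convergence and a genericity condition. We sum the Kolmogorov distances between the naive $t$-statistic and the standard normal law over $n\le N$, with weights $1/n$, and only then maximize over the parameter. The result is of order $\log N$ for AIC, equals $k\log\log N+O(1)$ for BIC, and equals $k\log\log\log N+O(1)$ for the Hannan–Quinn criterion. The optimum over all consistent procedures is $(1+o(1))\log\log\log N$, whatever $k$ is. We obtain a similarly sharp result for estimating the distribution of the post-AIC estimator. We also characterize the independent random sample sizes under which consistent selection permits uniformly valid naive inference.

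## 1. INTRODUCTION

This article concerns the order of two quantifiers. Suppose a model is chosen by a consistent procedure and is then analyzed as if it had been specified in advance. For each fixed parameter, the usual $t$-statistic is asymptotically standard normal (Pötscher, 1991). Yet *for every large sample size there is a parameter* at which this approximation is grossly wrong (Kabaila, 1995; Leeb and Pötscher, 2005). Conservative procedures have related defects (Kabaila and Leeb, 2006), and the distribution of the post-model-selection estimator cannot be estimated uniformly consistently (Leeb and Pötscher, 2006, 2008).

In these worst-case results the parameter is chosen after the sample size. Their relevance has been disputed on the ground that the offending parameters are exceptional (Casella and Consonni, 2009). Leeb and Pötscher (2005) also observe that whether a procedure is consistent depends on its behavior at sample sizes other than the one at hand. This suggests a question that does not seem to have been asked: *if the least favorable parameter must be chosen first, how many sample sizes can it spoil?*

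A coefficient $\beta$ acts through $\sqrt n\beta$, so sample sizes are naturally counted on a logarithmic scale. We give $n$ the weight $1/n$, sum the errors of the normal approximation over $n\le N$, and maximize this *total distortion* over the parameter. Failure at all sample sizes corresponds to the order $\log N$. For the Gaussian regression and the design conditions of Section 2, with $k$ optional regressors, our findings are as follows.

1. The maximal total distortion is of order $\log N$ for Akaike's criterion (AIC) and for consistent criteria with polynomially growing penalties. It is $k\log\log N+O(1)$ for Schwarz's criterion (BIC) and $k\log\log\log N+O(1)$ for the Hannan–Quinn criterion. After the last two, naive inference is therefore accurate at most sample sizes on the logarithmic scale, *uniformly* in the parameter.
2. Every consistent procedure has maximal total distortion at least $(1-o(1))\log\log\log N$. The reason is a finite-sample inequality valid for all procedures: accuracy of the normal approximation under the smallest model forces insensitivity to one direction of departure from it.
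3. This bound is attained for every $k$, by a procedure that tests all the other directions. The Hannan–Quinn criterion is thus optimal to first order for $k=1$, and misses the optimum by the factor $k$ in general.
4. For estimating the distribution of the post-AIC estimator to a small fixed tolerance, the minimax weighted sum of error probabilities is $k\log\log\log N+O(1)$. Here the factor $k$ cannot be removed.
5. Let the sample size be random, independent of the errors, and divergent. Then consistent selection can be combined with uniformly valid naive inference if and only if the largest probability of an interval $[m,2m]$ tends to zero.

The closest earlier work concerns risk. Summing risks over sample sizes is standard in information theory, and was applied to superefficiency by Barron and Hengartner (1998). Van Erven, Grünwald, and de Rooij (2012) showed that the conflict between consistency and minimax rates found by Yang (2005) can be avoided for cumulative risk. For strongly consistent selection at a single sample size, van der Pas and Grünwald (2018) obtain a risk inflation of order $\log\log n$. Kirichenko and Grünwald (2020) study minimax rates when the sample size is unknown or data dependent. The detection scale $(n^{-1}\log\log n)^{1/2}$ that underlies our results is familiar from Farrell (1964) and Hannan and Quinn (1979).

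These papers do not treat the validity of naive inference or the estimation of post-selection distributions. Their detection bounds also do not give point 2, where no rate is imposed on the probability of overfitting.

Section 2 treats points 1–4 and Section 3 treats point 5. Remarks and conclusions follow in Sections 4 and 5. All proofs are in the Appendixes.

## 2. COUNTING BAD SAMPLE SIZES IN A LINEAR REGRESSION

Consider the model

$$Y=\alpha x_0+\beta_1x_1+\dots+\beta_kx_k+\epsilon,\qquad \epsilon\sim N(0,I_n),\tag{1}$$

where $k\ge1$ is fixed and the known error variance has been normalized to one. The $n\times(k+1)$ matrix $X=(x_0,\dots,x_k)$ is nonstochastic. Write $\theta=(\alpha,\beta)$, and let $P_{n,\theta}$ denote the law of the data. We abbreviate $L_2(n)=\log\log n$ and $L_3(n)=\log\log\log n$. Throughout we assume:

**(D1)** $Q_n=X'X/n=Q+O(L_2(n)^{-1/2})$ for a positive definite matrix $Q$.

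**(D2)** The first column $w=(w_0,\dots,w_k)'$ of $Q^{-1}$ has no zero entry.

Condition (D2) says that the least-squares estimator of $\alpha$ is asymptotically correlated with that of each $\beta_j$.[1] Fix $n_0\ge\max(16,k+2)$ such that, for $n\ge n_0$, the matrix $Q_n$ is invertible and the first column $w_n$ of its inverse has no zero entry. All sample sizes below are at least $n_0$.

The parameter of interest is $\alpha$. A model is a subset $M$ of $F=\{1,\dots,k\}$, and it uses the regressors $x_0$ and $x_j$, $j\in M$. Let $RSS(M)$ be its residual sum of squares. Let $\hat\alpha(M)$ be its least-squares estimator of $\alpha$, with variance $\sigma_{M,n}^2/n$, and put

$$T(M)=\sqrt n\,(\hat\alpha(M)-\alpha)/\sigma_{M,n}.$$

A *procedure* is any sequence of measurable, possibly randomized, choices $\hat M_n\subseteq F$. It is *consistent* if $P_{n,\theta}(\hat M_n=M_0(\theta))\to1$ for every $\theta$, where $M_0(\theta)=\{j:\beta_j\neq0\}$. Naive inference treats $T(\hat M_n)$ as standard normal. Its error is

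$$d_n(\theta)=\sup_{x}\big|P_{n,\theta}(T(\hat M_n)\le x)-\Phi(x)\big| .$$

In particular, the coverage probability of every naive confidence interval is within $2d_n(\theta)$ of its nominal level. The total distortion and its maximum are

$$D_N(\theta)=\sum_{n\le N}\frac{d_n(\theta)}n,\qquad D_N^*=\sup_{\theta\in\mathbb R^{k+1}}D_N(\theta).\tag{2}$$

The *weight* of a set of sample sizes is the sum of $1/n$ over that set. A range of large sample sizes that spans a factor $s$ has weight close to $\log s$.

### 2.1. Information Criteria

We begin with the procedures that minimize

$$RSS(M)+c_n^2|M|\quad\text{over } M\subseteq F.\tag{3}$$

AIC has $c_n^2=2$ and BIC has $c_n^2=\log n$. By the Hannan–Quinn criterion we mean $c_n^2=aL_2(n)$ with a constant $a>2$.

**THEOREM 1.** *Let $\hat M_n$ minimize (3).*

1. *If $c_n$ is a positive constant, or if $c_n=n^r$ with $0<r<1/2$, then $D_N^*$ is of exact order $\log N$.*
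2. *If $c_n\ge1$ is nondecreasing, $c_{n^2}=O(c_n)$, and $\sum_n n^{-1}e^{-c_n^2/2}<\infty$, then*
$$D_N^*=k\log c_N^2+O(1).$$

Part 2 covers BIC and the Hannan–Quinn criterion. The coefficient $\beta_j$ does harm while $\sqrt n|\beta_j|$ lies roughly between $1$ and $c_n$. Before that range it is negligible, and afterward it is detected. The range has weight about $\log c_n^2$, and coefficients of very different magnitudes produce $k$ disjoint ranges.

The two cases in part 1 fail for opposite reasons. A constant penalty distorts inference permanently at $\beta=0$. A polynomial penalty, as in Hodges' estimator, makes a single range too long.

### 2.2. Arbitrary Model Selection Procedures

A procedure that is not tied to (3) might escape this trade-off. It could detect small coefficients early, and arrange its frequent overfitting so that the naive statistic remains nearly normal at $\beta=0$. To see how far this can go, let

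$$p_n=\int_0^1P_{n,(\alpha,0)}(\hat M_n=\emptyset)\,d\alpha .$$

This measures how often the procedure discards all optional regressors when none is needed. Consistency implies $p_n\to1$ by dominated convergence.[2]

**THEOREM 2.** *There is a constant $K$, depending only on the design, such that for every procedure and every $N\ge n_0^2$,*

$$D_N^*\ \ge\ \Big(\min_{\sqrt N\le n\le N}p_n\Big)L_3(N)-K .$$

The proof rests on Proposition B.1. An exponential moment of the naive statistic at $\beta=0$ is a sum of selection probabilities at shifted parameters. If the statistic is nearly normal, this sum cannot much exceed one. The full model then cannot be chosen often when $\theta$ moves in the direction $w$, although every smaller model is biased in that direction.

This obstruction involves only one direction, which suggests how to remove the factor $k$. Let $\hat\beta$ be the least-squares estimator in the full model, and let $z_j$ be $\hat\beta_j$ divided by its standard deviation. Put

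$$C_n=2L_2(n)^{1/2},\qquad \hat Z=\{j:|z_j|\le C_n\}.$$

Let $\xi=v'Y$, where $v$ is a fixed unit vector orthogonal to the columns of $X$. For nonempty $Z\subseteq F$ define

$$H(Z)=RSS(F\setminus Z)-RSS(F)-\frac{n(\hat\alpha(F)-\hat\alpha(F\setminus Z))^2}{\sigma_{F,n}^2-\sigma_{F\setminus Z,n}^2}+\xi^2.\tag{4}$$

This is the Wald statistic for $\beta_Z=0$, with its Hausman (1978) component replaced by pure noise. Choose a nondecreasing sequence $\pi_n\in(0,1)$, and let $q_n(r)$ be the $\pi_n$-quantile of $\chi^2_r$. The procedure is

$$\hat M_n=\begin{cases}F\setminus\hat Z&\text{if }\hat Z\ne\emptyset\text{ and }H(\hat Z)\le q_n(|\hat Z|),\\ F&\text{otherwise.}\end{cases}\tag{5}$$

**THEOREM 3.** *Procedure (5) has the following properties, with $K$ depending only on the design.*

1. *$D_N^*\le\pi_NL_3(N)+K\log(2+q_N(k))$.*
2. *$p_n\ge\pi_n-K/\log n$. If $\pi_n\to1$, the procedure is consistent, and with $M_n(\theta)=\{j:\sqrt n|\beta_j|>1\}$,*
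$$\sup_\theta\sum_{n\le N}n^{-1}P_{n,\theta}(\hat M_n\ne M_n(\theta))=o(\log N).\tag{6}$$

Taking $\pi_n=P(\chi_k^2\le L_3(n))$ and using Theorem 2, we obtain our main conclusion:

$$\min_{\text{consistent procedures}}\ \limsup_{N\to\infty}\frac{D_N^*}{\log\log\log N}=1.\tag{7}$$

The constant depends neither on $k$ nor on the correlations in the design. Relation (6) shows that the optimum is not bought by postponing selection. At most sample sizes on the logarithmic scale, the procedure keeps exactly the coefficients that exceed $n^{-1/2}$ with high probability.

For constant $\pi_n=\pi$ the two theorems agree up to a bounded term. Every procedure with $p_n\ge\pi-O(1/\log n)$ has $D_N^*\ge\pi L_3(N)-O(1)$, and (5) is such a procedure with $D_N^*=\pi L_3(N)+O(1)$.

### 2.3. How Often Must One Fail to Estimate the Distribution?

By Theorem 1, the normal approximation after AIC is inadequate even on average. One may instead try to estimate

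$$G_{n,\theta}(x)=P_{n,\theta}\big(\sqrt n(\hat\alpha(\hat M_n)-\alpha)\le x\big).$$

Leeb and Pötscher (2008) show that uniformly consistent estimation of such distributions is impossible. For a sequence of possibly randomized estimators $\hat G_n$ and a tolerance $\delta$, put

$$r_n(\theta)=P_{n,\theta}(\|\hat G_n-G_{n,\theta}\|_\infty>\delta),\qquad R_N^*=\sup_\theta\sum_{n\le N}\frac{r_n(\theta)}n .$$

**THEOREM 4.** *Let $\hat M_n$ minimize (3) with constant $c_n=c>0$. There is a $\delta_0>0$ such that, for each $\delta\in(0,\delta_0)$,*

$$\inf_{(\hat G_n)}R_N^*=kL_3(N)+O(1).$$

*The upper bound is attained by one sequence of estimators that depends on neither $N$ nor $\delta$.*

The estimator uses an auxiliary consistent selection step, as in Leeb and Pötscher (2008, Sect. 2.2.1). The theorem shows that this device, with a threshold of Hannan–Quinn order, is minimax up to a bounded term. It also shows that no resampling method can reduce the constant $k$.

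## 3. A RELATED FRAMEWORK: RANDOM SAMPLE SIZES

After division by the total weight, $D_N(\theta)$ is the expected distortion at a sample size drawn with probabilities proportional to $1/n$. With such a sample size, the naive statistic after BIC is within $O(\log\log N/\log N)$ of the standard normal law, uniformly in $\theta$. We now identify the sampling schemes for which such uniformity is possible.

Let $\nu_1,\nu_2,\dots$ be random sample sizes with laws not depending on $\theta$. Assume that they are independent of the errors and of any randomization, and that $\nu_i\to\infty$ in probability. Put

$$\omega_i=\sup_{m>0}P(m\le\nu_i\le2m).$$

At stage $i$ we observe $\nu_i$ data points and select a model $\hat M^{(i)}$ by a rule that may depend on $i$. Write $P_\theta$ for the joint law.

**THEOREM 5.** *There exist rules that satisfy both*

$$P_\theta(\hat M^{(i)}=M_0(\theta))\to1\quad\text{for every }\theta$$

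*and*

$$\sup_{\theta,x}|P_\theta(T(\hat M^{(i)})\le x)-\Phi(x)|\to0$$

*if and only if $\omega_i\to0$. In that case an information criterion can be used.*

A deterministic sample size has $\omega_i=1$, which gives back the familiar negative result. A sample size uniformly distributed on $\{n_0,\dots,i\}$ does not help either.

## 4. REMARKS

**Remark 4.1.** None of these results gives a guarantee at a prescribed sample size. A researcher cannot be sure that $n$ lies outside the bad ranges, and a sample size planned with effect sizes in mind may well lie inside them. Note also that the maximizing parameter in (2) may depend on the horizon $N$. It is held fixed over all $n\le N$.

**Remark 4.2.** Theorem 2 concerns the whole distribution of the naive statistic, and it charges small distortions as well as large ones. We do not claim it for coverage at a single confidence level.

If distortions below a fixed tolerance $\delta$ are ignored, no such universal rate exists. By (A.7), for criterion (3) with any nondecreasing $c_n\to\infty$, the set $\{n\le N:d_n(\theta)>\delta\}$ has weight at most $k\log c_N^2+O(1)$, uniformly in $\theta$.

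**Remark 4.3.** The rate in (D1) is used only for Theorem 2; the other theorems need only $Q_n\to Q$. All bounded terms depend on $k$ and on the design. Because $L_3$ grows so slowly, they can dominate at realistic horizons, so (7) should not be read as a finite-sample recommendation of procedure (5).

## 5. CONCLUSION

Pointwise asymptotics make all consistent procedures look harmless, whereas a worst-case analysis at each sample size rejects the normal approximation for all of them. Fixing the parameter before the sample size separates these procedures. In the regression considered here, polynomial penalties allow one parameter to spoil a positive fraction of all scales, while BIC and the Hannan–Quinn criterion do not. Under consistent selection the maximal total distortion is always unbounded, and its smallest possible growth is $\log\log\log N$, for any fixed number of optional regressors.

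## NOTES

1. For $k=1$ this is the condition $\rho_\infty\neq0$ of Leeb and Pötscher (2005). It holds for Lebesgue-almost every positive definite $Q$.
2. Some quantity like $p_n$ must enter the bound, because always choosing the full model gives $D_N^*=0$. The choice of the interval $[0,1]$ is immaterial.

## REFERENCES

Barron, A. & N. Hengartner (1998) Information theory and superefficiency. *Annals of Statistics* 26, 1800–1825.

Brown, L.D. & M.G. Low (1996) A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics* 24, 2524–2535.

Casella, G. & G. Consonni (2009) Reconciling Model Selection and Prediction. arXiv:0903.3620.

Farrell, R.H. (1964) Asymptotic behavior of expected sample size in certain one sided tests. *Annals of Mathematical Statistics* 35, 36–72.

Hannan, E.J. & B.G. Quinn (1979) The determination of the order of an autoregression. *Journal of the Royal Statistical Society, Series B* 41, 190–195.

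Hausman, J.A. (1978) Specification tests in econometrics. *Econometrica* 46, 1251–1271.

Kabaila, P. (1995) The effect of model selection on confidence regions and prediction regions. *Econometric Theory* 11, 537–549.

Kabaila, P. & H. Leeb (2006) On the large-sample minimal coverage probability of confidence intervals after model selection. *Journal of the American Statistical Association* 101, 619–629.

Kirichenko, A. & P. Grünwald (2020) Minimax Rates without the Fixed Sample Size Assumption. arXiv:2006.11170.

Leeb, H. & B.M. Pötscher (2005) Model selection and inference: Facts and fiction. *Econometric Theory* 21, 21–59.

Leeb, H. & B.M. Pötscher (2006) Can one estimate the conditional distribution of post-model-selection estimators? *Annals of Statistics* 34, 2554–2591.

Leeb, H. & B.M. Pötscher (2008) Can one estimate the unconditional distribution of post-model-selection estimators? *Econometric Theory* 24, 338–376.

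Pötscher, B.M. (1991) Effects of model selection on inference. *Econometric Theory* 7, 163–185.

van der Pas, S. & P. Grünwald (2018) Almost the best of three worlds: Risk, consistency and optional stopping for the switch criterion in nested model selection. *Statistica Sinica* 28, 229–253.

van Erven, T., P. Grünwald, & S. de Rooij (2012) Catching up faster by switching sooner: A predictive approach to adaptive estimation with an application to the AIC–BIC dilemma. *Journal of the Royal Statistical Society, Series B* 74, 361–417.

Yang, Y. (2005) Can the strengths of AIC and BIC be shared? A conflict between model identification and regression estimation. *Biometrika* 92, 937–950.

## APPENDIX A: PRELIMINARIES AND RESULTS FOR INFORMATION CRITERIA

The letter $K$ denotes a positive constant that may change from line to line. It depends on the design, and in the proofs of Theorems 1 and 4 also on the penalty and on $\delta$. It never depends on $n$, $N$, or $\theta$. The same convention applies to the threshold implicit in "for large $N$." We write $\gamma_j=\sqrt n|\beta_j|$, and $e_0,\dots,e_k$ for the coordinate vectors.

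The eigenvalues of $Q_n$ are bounded away from zero and infinity. Hence, for every event $E$ and a fixed constant $K_0$,

$$\begin{aligned}|P_{n,\theta'}(E)-P_{n,\theta}(E)|&\le K\sqrt n\,\|\theta'-\theta\|,\\ P_{n,\theta'}(E)&\le e^{K_0n\|\theta'-\theta\|^2}P_{n,\theta}(E)^{1/2}.\end{aligned}\tag{A.1}$$

The first line bounds the total variation distance of a Gaussian shift. The second is the Cauchy–Schwarz inequality applied to the likelihood ratio, as in Brown and Low (1996).

An interval $[a,b]$ has weight at most $1+\log(b/a)$, and at least $\log(b/a)-1$ if $a\ge n_0$. Comparison with integrals gives, for every $b>0$,

$$\sum_{n:\sqrt nb\le1}\frac{\sqrt n\,b}{n}\le2,\qquad\sum_{n:\sqrt nb\ge1}\frac1n\cdot\frac1{nb^2}\le2.\tag{A.2}$$

Let $\Sigma_{n,Z}$ be the covariance matrix of $\sqrt n\hat\beta_Z$. For $M=F\setminus Z$, restricted least squares gives

$$\begin{aligned}\hat\alpha(M)&=\hat\alpha(F)-w_{n,Z}'\Sigma_{n,Z}^{-1}\hat\beta_Z,\\ \sigma_{M,n}^2&=\sigma_{F,n}^2-w_{n,Z}'\Sigma_{n,Z}^{-1}w_{n,Z},\\ RSS(M)-RSS(F)&=n\hat\beta_Z'\Sigma_{n,Z}^{-1}\hat\beta_Z.\end{aligned}\tag{A.3}$$

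Moreover, $\hat\alpha(M)$ is independent of $\hat\beta_Z$.

Let $u_{M,n}$ minimize $u'Q_nu$ subject to $u_0=1$ and $u_j=0$ for $j\in F\setminus M$. Then $Xu_{M,n}$ is the residual from regressing $x_0$ on the $x_j$, $j\in M$, and the minimum equals $\sigma_{M,n}^{-2}$. Put $a_{M,n}=\sigma_{M,n}u_{M,n}$. The vector $Xa_{M,n}/\sqrt n$ has unit length, and

$$T(M)=n^{-1/2}(Xa_{M,n})'(Y-\alpha x_0)\sim N\big(\sqrt n\,a_{M,n}'Q_n(\theta-\alpha e_0),\,1\big).\tag{A.4}$$

Also $(Q_na_{M,n})_j=0$ for $j\in M$, and $(Q_na_{M,n})_0=1/\sigma_{M,n}$. We denote limits by $a_M$ and $\sigma_M$. Note that $a_F=w/\sigma_F$.

**LEMMA A.1.**

1. *The optional regressors can be numbered so that, with $S_i=\{1,\dots,i\}$ and $S_0=\emptyset$, we have $(Qa_{S_{i-1}})_i\ne0$ and $\sigma_{S_{i-1}}<\sigma_{S_i}$ for $i=1,\dots,k$.*
2. *There is a $\kappa>0$ such that, for all large $n$, all $\alpha$, all $b>0$, and all $M\ne F$, the mean of $T(M)$ at the true parameter $\alpha e_0+ba_F$ is at most $-2\kappa b\sqrt n$.*

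**Proof.** Let $S\ne F$. If $(Qa_S)_j=0$ for all $j\in F\setminus S$, then $Qa_S$ is a multiple of $e_0$, so $a_S$ is a nonzero multiple of $w$. This contradicts (D2), since $a_S$ has a zero entry. Hence $(Qa_S)_j\neq0$ for some $j\notin S$. Freeing that coordinate strictly lowers the minimum of $u'Qu$, so $\sigma_S<\sigma_{S\cup\{j\}}$. Induction proves part 1, and we also see that $\sigma_M<\sigma_F$ for all $M\neq F$.

By (A.4), the mean in part 2 is $b\sqrt n\,a_{M,n}'Q_n(a_F-\sigma_Fe_0)$. The factor multiplying $b\sqrt n$ converges to $\sigma_M/\sigma_F-\sigma_F/\sigma_M<0$. ■

We use this numbering from now on. If $\hat M_n$ minimizes (3) with $c_n=c$, comparison with the full model shows that

$$j\notin\hat M_n\quad\Longrightarrow\quad z_j^2\le RSS(\hat M_n)-RSS(F)\le kc^2.\tag{A.5}$$

**LEMMA A.2.** *There are constants $A\ge2$ and $K$, not depending on $c\geq1$, with the following property. If $\gamma_j\ge Ac$ for $j\in S$ and $\gamma_j\le c/A$ for $j\notin S$, then*

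$$P_{n,\theta}(\hat M_n\ne S)\le Ke^{-c^2/8}.\tag{A.6}$$

*If in addition $\beta_j=0$ for $j\notin S$, the bound improves to $Ke^{-c^2/2}$.*

**Proof.** Take $A$ so large that $\gamma_j\ge Ac$ implies $|Ez_j|\ge(\sqrt k+1)c$. By (A.5), each $j\in S$ is then omitted with probability at most $e^{-c^2/2}$.

A model $M\supsetneq S$ with $r=|M\setminus S|$ can be selected only if $RSS(S)-RSS(M)\ge rc^2$. The left side equals $\|m+\eta\|^2$, where $\eta\sim N(0,I_r)$ and $\|m\|\le K\sum_{j\notin S}\gamma_j$. For large $A$ we have $\|m\|\le c/2$. Some coordinate of $\eta$ must then have absolute value at least $c/2$, and at least $c$ if $m=0$. A union bound completes the proof. ■

It follows that, for all $\theta$ and $c\ge1$,

$$d_n(\theta)\le\sum_{j=1}^k\big[K\gamma_j\mathbf 1(\gamma_j\le1)+\mathbf 1(1<\gamma_j<Ac)\big]+Ke^{-c^2/2}.\tag{A.7}$$

This is trivial if some $\gamma_j$ lies in $(1,Ac)$. Otherwise, let $S=\{j:\gamma_j\ge Ac\}$ and set the other $\beta_j$ to zero, at the cost given by (A.1). At the new parameter $T(S)$ is standard normal, and Lemma A.2 applies.

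**Proof of Theorem 1.** *Part 2.* Summing (A.7), using (A.2) and $c_n\le c_N$, gives $D_N^*\le k\log c_N^2+K$.

For the lower bound, suppose that $n$ is large and that

$$\gamma_j\ge Ac_n\ \ (j<i),\qquad1\le\gamma_i\le c_n/A,\qquad\beta_j=0\ \ (j>i).$$

By (A.4) and Lemma A.1, $T(S_{i-1})$ has a mean $m$ with $|m|\ge\gamma_i/K$. Its Kolmogorov distance from $\Phi$ is $1-2\Phi(-|m|/2)$. Together with (A.6) and $\gamma_i\le c_n$, this gives

$$d_n(\theta)\ge1-K/\gamma_i^2.\tag{A.8}$$

Monotonicity and $c_{n^2}=O(c_n)$ imply that $c_N$ is bounded by a power of $\log N$, and that $c_n\ge c_N/K$ for $n\ge N^{1/(k+1)}$. Take $\beta_i=N^{-i/(2k+2)}$ and

$$I_i=\{n:1\le\sqrt n\beta_i\le c_N/K_1\},$$

with $K_1$ so large that $\gamma_i\le c_n/A$ on $I_i$. For large $N$, these $k$ sets are disjoint subsets of $[n_0,N]$, each of weight $\log c_N^2+O(1)$.

On $I_i$ we have $\gamma_j\ge N^{1/(2k+2)}\ge Ac_n$ for $j<i$. By (A.1), setting $\beta_j=0$ for $j>i$ changes $d_n$ by at most $Kc_NN^{-1/(2k+2)}$. Hence (A.8) and (A.2) give $D_N(\theta)\ge k\log c_N^2-K$.

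*Part 1.* Always $D_N^*\le1+\log N$. For $c_n=n^r$, take $\beta_1=N^{-1/4}$ and all other $\beta_j$ zero. Then (A.8) applies for $\sqrt N\le n\le N^{1/2+r}/A^2$ and yields $D_N^*\ge r\log N-K$.

For constant $c$ we use Proposition B.1 below, whose proof does not depend on Theorem 1. At $\beta=0$, the model $\emptyset$ is chosen with probability at least $p=P(\chi_k^2<c^2)>0$. At $\theta=ta_{F,n}/\sqrt n$ we have $\gamma_j\ge t/K$ for all $j$. By (A.5), the probability of choosing $F$ there tends to one as $t\to\infty$, uniformly in $n$. For a sufficiently large fixed $t$, Proposition B.1 therefore gives $d_n(0)\ge(p/2)e^{-3t^2/2}$ for all $n$. ■

## APPENDIX B: RESULTS FOR ARBITRARY MODEL SELECTION PROCEDURES

**PROPOSITION B.1.** *For every procedure, every $n$, every $\alpha$, and every $t>0$,*

$$\sum_{M\subseteq F}P_{n,\ \alpha e_0+ta_{M,n}/\sqrt n}(\hat M_n=M)\le1+2^k\Phi(-t)+e^{3t^2/2}d_n(\alpha e_0).\tag{B.1}$$

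**Proof.** In this proof all statistics $T(M)$ are centered at the given $\alpha$. By (A.4), the likelihood ratio of the $M$th shifted parameter against $\alpha e_0$ is $\exp(tT(M)-t^2/2)$. Under that shifted parameter, $T(M)\sim N(t,1)$.

Let $g(x)=\exp(t\min(x,2t)-t^2/2)$. Splitting according to whether $T(M)>2t$, we bound the $M$th summand by

$$\Phi(-t)+E_{n,\alpha e_0}\big[\mathbf 1(\hat M_n=M)\,g(T(M))\big].$$

These expectations sum to $E_{n,\alpha e_0}\,g(T(\hat M_n))$. The function $g$ increases from $0$ to $e^{3t^2/2}$, and $\int g\,d\Phi\le1$. Integration by parts bounds the expectation by $1+e^{3t^2/2}d_n(\alpha e_0)$. ■

**Proof of Theorem 2.** We may assume that $N$ is large and that $D_N^*\le L_3(N)$. Put $\tau^2=L_2(N)/3$, so that $e^{3\tau^2/2}=(\log N)^{1/2}$. The interval $[\sqrt N,N]$ contains $J=\lfloor\log N/(2\log\tau^2)\rfloor$ disjoint intervals of the form $[m,m\tau^2)$.

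Let $\bar d_n=\int_0^1d_n(\alpha e_0)\,d\alpha$. Since $\sum_{n\le N}\bar d_n/n\le D_N^*$, one of these intervals, say $I=[m,m\tau^2)$, satisfies

$$\sum_{n\in I}\bar d_n/n\le L_3(N)/J.\tag{B.2}$$

Set $b=m^{-1/2}$ and $\theta_\alpha=\alpha e_0+ba_F$. This parameter does not depend on $n$. For $n\in I$ put $t=b\sqrt n\in[1,\tau)$.

By (D1), $\|a_{F,n}-a_F\|\le K/\tau$ for $n\in I$. Hence replacing $a_{F,n}$ by $a_F$ changes the term $M=F$ in (B.1) by at most $Kt/\tau$. Also $a_{\emptyset,n}=\sigma_{\emptyset,n}e_0$. Keeping only the terms $M=F$ and $M=\emptyset$ gives

$$\begin{aligned}P_{n,\theta_\alpha}(\hat M_n\ne F)\ge{}&P_{n,(\alpha+b\sigma_{\emptyset,n})e_0}(\hat M_n=\emptyset)-2^k\Phi(-t)\\&-Kt/\tau-(\log N)^{1/2}d_n(\alpha e_0).\end{aligned}$$

At the true parameter $\theta_\alpha$, Lemma A.1 shows that each $T(M)$ with $M\ne F$ exceeds $-\kappa t$ with probability at most $\Phi(-\kappa t)$. Evaluating the distribution function of $T(\hat M_n)$ at $-\kappa t$ yields

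$$d_n(\theta_\alpha)\ge P_{n,\theta_\alpha}(\hat M_n\ne F)-2^k\Phi(-\kappa t).$$

Combine the last two displays and integrate over $\alpha\in[0,1]$. The shift by $b\sigma_{\emptyset,n}$ changes the integral of the selection probability by at most $Kb$. Thus

$$\int_0^1d_n(\theta_\alpha)\,d\alpha\ge p_n-Kb-K/t^2-Kt/\tau-(\log N)^{1/2}\bar d_n .$$

Now sum over $n\in I$ with weights $1/n$. The weight of $I$ is $L_3(N)+O(1)$, and $b\le N^{-1/4}$. The terms $K/t^2$ and $Kt/\tau$ have bounded sums by (A.2). By (B.2), the last term contributes $O(L_3(N)^2(\log N)^{-1/2})$. Therefore

$$D_N^*\ge\int_0^1D_N(\theta_\alpha)\,d\alpha\ge\Big(\min_{n\in I}p_n\Big)L_3(N)-K.\qquad■$$

**Proof of Theorem 3.** *Step 1: A fixed set $Z$.* By (A.3),

$$H(Z)=\min_{s\in\mathbb R}\ n(\hat\beta_Z-sw_{n,Z})'\Sigma_{n,Z}^{-1}(\hat\beta_Z-sw_{n,Z})+\xi^2 .$$

Thus $H(Z)$ is noncentral $\chi^2_{|Z|}$. Its noncentrality $\lambda_n(Z)$ is the same minimum with $\beta_Z$ in place of $\hat\beta_Z$. In particular,

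$$h_n(Z):=P_{n,\theta}\big(H(Z)\le q_n(|Z|)\big)\le\pi_n.$$

At the minimizing $s$, the vector $\hat\beta_Z-sw_{n,Z}$ is the image of $\hat\beta_Z$ under a linear map that annihilates $w_{n,Z}$. Since $\operatorname{Cov}(\hat\beta_Z,\hat\alpha(F))=w_{n,Z}/n$, this vector is uncorrelated with $\hat\alpha(F)$. It is also uncorrelated with $\hat\alpha(F\setminus Z)$. Hence $H(Z)$ is independent of the pair $(T(F),T(F\setminus Z))$.

If $\hat Z$ is replaced by $Z$ in (5), the naive statistic therefore has the law

$$h_n(Z)\,N(m,1)+(1-h_n(Z))\,N(0,1),\qquad|m|\le K\sqrt n\|\beta_Z\|.$$

Its Kolmogorov distance from $\Phi$ is at most

$$h_n(Z)\min(1,K\sqrt n\|\beta_Z\|).\tag{B.3}$$

For $Z=\emptyset$ the distance is zero.

*Step 2: The random set $\hat Z$.* Let $\mu_j=|Ez_j|$, so that $\gamma_j/K\le\mu_j\le K\gamma_j$. Call $n$ *regular* if no $\mu_j$ lies in $(C_n/4,2C_n)$. For regular $n$, put $Z_n=\{j:\mu_j\le C_n/4\}$. Then

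$$P_{n,\theta}(\hat Z\ne Z_n)\le2ke^{-9C_n^2/32}=2k(\log n)^{-9/8},\tag{B.4}$$

which is summable with weights $1/n$.

If $n$ is not regular, then $1/K\le n\beta_j^2/L_2(n)\le K$ for some $j$. Because $\sqrt n/L_2(n)$ is increasing for $n\geq 16$, any two such $n$ for the same $j$ have a bounded ratio. The nonregular $n$ thus have weight at most $K$. It remains to sum (B.3), with $Z=Z_n$, over regular $n\le N$.

*Step 3: Only one long range survives.* By (D2) there is an $\eta>0$ such that, for each nonempty $Z$, every unit vector within distance $\eta$ of the line $\mathbb Rw_Z$ has all coordinates at least $\eta$ in absolute value.

Fix $Z$ with $b=\|\beta_Z\|>0$, and consider the regular $n\le N$ with $Z_n=Z$. Those with $\sqrt nb\le1$ contribute at most $K$, by (A.2). The others satisfy $1<\sqrt nb\le KC_N$. There are two cases.

(i) The distance of $\beta_Z$ from $\mathbb Rw_Z$ exceeds $\eta b$. Since $w_n\to w$, we have $\lambda_n(Z)\ge nb^2/K$ for all $n$ beyond a threshold that depends only on the design. If also $\lambda_n(Z)\ge4q_N(k)$, then

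$$h_n(Z)\le\Phi(-\lambda_n(Z)^{1/2}/2)\le K/(nb^2),$$

which has a bounded weighted sum by (A.2). The remaining $n$ either lie below the threshold or satisfy $1<nb^2\le Kq_N(k)$. This case therefore contributes at most $K\log(2+q_N(k))$.

(ii) The distance is at most $\eta b$. Then $|\beta_l|\ge\eta b$ for all $l\in Z$. For $j\notin Z$ and $l\in Z$ we have $\mu_j>\mu_l$, so $|\beta_j|\ge|\beta_l|/K$. Consequently $b_*=\min_{j\in F}|\beta_j|$ satisfies $b/K\le b_*\le b$, and $n$ belongs to

$$\{n:1/K\le\sqrt n\,b_*\le KC_N\}.$$

This set does not depend on $Z$, and its weight is at most $L_3(N)+K$. Since $h_n(Z)\le\pi_N$, all sets $Z$ of type (ii) together contribute at most $\pi_NL_3(N)+K$. This proves part 1.

*Step 4: Selection properties.* Suppose no $\gamma_j$ lies in $(1,AC_n)$, and set to zero all $\beta_j$ with $\gamma_j\le1$. At the new parameter, $n$ is regular with $Z_n=F\setminus M_n(\theta)$, and $H(Z_n)$ is central if $Z_n\ne\emptyset$. By (A.1) and (B.4), we obtain for all $\theta$

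$$\begin{aligned}P_{n,\theta}(\hat M_n\ne M_n(\theta))\le{}&\sum_j\big[K\gamma_j\mathbf 1(\gamma_j\le1)+\mathbf 1(1<\gamma_j<AC_n)\big]\\&+2k(\log n)^{-9/8}+1-\pi_n.\end{aligned}$$

Taking $\beta=0$ gives the bound on $p_n$. For fixed $\theta$ and large $n$, the sum over $j$ vanishes and $M_n(\theta)=M_0(\theta)$, so $\pi_n\to1$ implies consistency. Finally, the weighted sum of the right side is at most $kL_3(N)+K+\sum_{n\le N}(1-\pi_n)/n$, which gives (6). ■

## APPENDIX C: ESTIMATING THE DISTRIBUTION, AND RANDOM SAMPLE SIZES

Fix $c_n=c$. For $S\subseteq F$, let $\hat M^S_n$ minimize (3) over $M\supseteq S$. Let $G_n^S$ be the distribution function of $\sqrt n(\hat\alpha(\hat M_n^S)-\alpha)$ when $\beta_j=0$ for $j\notin S$. It does not depend on the remaining parameters.

**LEMMA C.1.**

1. *If $B\ge1$, $\gamma_j\ge B$ for $j\in S$, and $\gamma_j\le1/B$ for $j\notin S$, then $\|G_{n,\theta}-G_n^S\|_\infty\le K/B$, where $K$ may depend on $c$.*
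2. *$G_n^S$ converges uniformly to a distribution function $G^S$, and $G^{S_{i-1}}\ne G^{S_i}$ for $i=1,\dots,k$.*

**Proof.** Setting $\beta_j=0$ for $j\notin S$ costs at most $K/B$, by (A.1). Apart from ties, which have probability zero, $\hat M_n=\hat M_n^S$ unless some $j\in S$ is omitted. By (A.5), this has probability at most $K/B$. This proves part 1.

Let $Z=F\setminus S$. By (A.3), $U_n=\sqrt n(\hat\alpha(\hat M^S_n)-\hat\alpha(S))$ is a function of $\sqrt n\hat\beta_Z\sim N(0,\Sigma_{n,Z})$. Hence $G_n^S$ is the convolution of $N(0,\sigma_{S,n}^2)$ with the law of $U_n$.

The coefficients in (A.3) converge, and the limiting criterion has an almost surely unique minimizer. Thus $U_n$ converges in distribution to some $U^S$. The limit $G^S$ is continuous, so the convergence of $G_n^S$ is uniform. Moreover, $U^S$ has an atom at zero, because $S$ is selected whenever $\sqrt n\hat\beta_Z$ is sufficiently small.

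Suppose $G^{S_{i-1}}=G^{S_i}$. Then the characteristic function of $U^{S_{i-1}}$ is bounded in modulus by $\exp(-(\sigma_{S_i}^2-\sigma_{S_{i-1}}^2)u^2/2)$. By Lemma A.1 it is integrable, which contradicts the existence of an atom. ■

**Proof of Theorem 4.** *Upper bound.* Take $\hat G_n=G_n^{F\setminus\hat Z}$. Choose $B\geq1$ so large that the bound in Lemma C.1 is at most $\delta$, and that $\gamma_j\le1/B$ implies $\mu_j\le C_n/4$.

If no $\gamma_j$ lies in $(1/B,BAC_n)$, then (B.4) and Lemma C.1 give $r_n(\theta)\le2k(\log n)^{-9/8}$. The other $n\le N$ have weight at most $kL_3(N)+K$.

*Lower bound.* Put $\delta_0=\frac14\min_i\|G^{S_i}-G^{S_{i-1}}\|_\infty$. Consider any sequence of estimators. We may assume that $N$ is large and that $R_N^*\le kL_3(N)$.

Let $\tau^2=L_2(N)/(4K_0)$. Each of the blocks

$$\big[N^{(2i-1)/(2k)},\,N^{i/k}\big],\qquad i=1,\dots,k,$$

contains $J=\lfloor\log N/(2k\log\tau^2)\rfloor$ disjoint intervals of the form $[m,m\tau^2)$.

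We construct a parameter one coordinate at a time, starting from $\theta^0=0$. Given $\theta^{i-1}$, choose an interval $I_i=[m_i,m_i\tau^2)$ in block $i$ such that

$$\sum_{n\in I_i}r_n(\theta^{i-1})/n\le kL_3(N)/J,\tag{C.1}$$

and put $\theta^i=\theta^{i-1}+m_i^{-1/2}e_i$. Let $\theta=\theta^k$.

Let $n\in I_i$ with $n\ge B^2m_i$. At $\theta$ we have

$$\gamma_j\ge N^{1/(4k)}\ \ (j<i),\qquad\gamma_i\ge B,\qquad\gamma_j\le N^{-1/(4k)}\ \ (j>i).$$

For a sufficiently large fixed $B$ and large $N$, Lemma C.1 places $G_{n,\theta}$ within $\delta_0$ of $G^{S_i}$, and $G_{n,\theta^{i-1}}$ within $\delta_0$ of $G^{S_{i-1}}$. These two finite-sample distributions are therefore more than $2\delta$ apart.

It follows that the event $E_n=\{\|\hat G_n-G_{n,\theta}\|_\infty\le\delta\}$ has probability at most $r_n(\theta^{i-1})$ under $\theta^{i-1}$. Using both lines of (A.1),

$$\begin{aligned}1-r_n(\theta)=P_{n,\theta}(E_n)&\le P_{n,\theta^i}(E_n)+KN^{-1/(4k)}\\&\le(\log N)^{1/4}\,r_n(\theta^{i-1})^{1/2}+KN^{-1/(4k)}.\end{aligned}$$

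By the Cauchy–Schwarz inequality and (C.1), the weighted sum of the right side over $I_i$ is $O(L_3(N)^{3/2}(\log N)^{-1/4})$, which tends to zero. The set $\{n\in I_i:n\ge B^2m_i\}$ has weight at least $L_3(N)-K$. Adding over the $k$ disjoint blocks gives $R_N^*\ge kL_3(N)-K$. ■

**Proof of Theorem 5.** Suppose $\omega_i\to0$. At stage $i$, use (3) with a cutoff $c^{(i)}\ge1$ that does not depend on $n$.

For $\beta_j\ne0$, the set $\{n:1<\gamma_j<Ac^{(i)}\}$ is covered by $K(1+\log c^{(i)})$ intervals of the form $[m,2m]$. Splitting $\{n:\gamma_j\le1\}$ into such intervals shows that the expectation of $\gamma_j\mathbf 1(\gamma_j\le1)$ at $n=\nu_i$ is at most $\omega_i\sum_{l\ge0}2^{-l/2}$. Hence (A.7) gives

$$\sup_\theta E\,d_{\nu_i}(\theta)\le K\omega_i(1+\log c^{(i)})+Ke^{-(c^{(i)})^2/2}.$$

The left side bounds the supremum in the theorem. Let $c^{(i)}\to\infty$ so slowly that $\omega_i\log c^{(i)}\to0$ and $c^{(i)}/\sqrt{\nu_i}\to0$ in probability. Then the bound tends to zero, and Lemma A.2 gives consistency.

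Conversely, suppose that $P(m_i\le\nu_i\le2m_i)\ge\omega>0$ along a subsequence. Then $m_i\to\infty$. Fix $t>0$ and put $\theta_i=ta_F/\sqrt{m_i}$. Condition on $\nu_i=n\in[m_i,2m_i]$, and apply Lemma A.1 with $M=\emptyset$ together with the second line of (A.1). Averaging over $n$ and using Jensen's inequality gives, for large $i$,

$$P_{\theta_i}\big(T(\hat M^{(i)})\le-\kappa t\big)\ge\omega\,\Phi(\kappa t)-e^{Kt^2}P_0(\hat M^{(i)}\ne\emptyset)^{1/2}.$$

For consistent rules the last term tends to zero. Choosing $t$ so that $\omega\Phi(\kappa t)>\Phi(-\kappa t)$ shows that uniform validity fails. ■
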